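# Efficient Fair Classification Needs Quadratically More Data for Rare Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taskesen, Nguyen, Kuhn and Blanchet showed that Wasserstein robust fair logistic regression is convex when the weight of the unfairness penalty is at most the population share $p$ of the smaller group of positives. We prove that, whenever the population model has a fair solution of norm at most $B$ at half this weight, their method learns an $\varepsilon$-fair and $\varepsilon$-accurate classifier from $O(B^2/(p^2\varepsilon^2))$ samples. Exhaustive search needs only $O(B^2/(p\varepsilon^2))$. Our main result is that this gap cannot be closed. Under the randomized exponential time hypothesis, their method is sample-optimal among efficient learners of logistic classifiers, up to logarithms and in all three parameters. The exponent of $p$ already follows from $\mathsf{NP}\ne\mathsf{RP}$. Under a standard cryptographic assumption, it persists for arbitrary classifiers that do not read the sensitive attribute.

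## 1. Introduction

The people most exposed to algorithmic discrimination often belong to groups that make up a small part of the training data. A common remedy is to collect more data. If a group has population share $p$, one would expect that multiplying the sample size by $1/p$ is enough. We show that this is correct for learners with unlimited computing time, but that efficient learners need a factor of $1/p^2$. This is so even if the most accurate logistic classifier is perfectly fair.

Consider a feature vector $X\in\mathbb R^d$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$ with joint distribution $\mathbb P$. The learner observes $N$ independent samples $(\hat x_i,\hat a_i,\hat y_i)$ with empirical distribution $\hat{\mathbb P}_N$, and its classifier may depend on $X$ only. We write $p_{ay}$ and $\hat p_{ay}$ for the true and empirical probabilities of $\{A=a,Y=y\}$, and $\|\cdot\|$ for the Euclidean norm. Logistic classifiers have the form $h_\beta(x)=\sigma(\beta^\top x)$, where $\sigma(s)=1/(1+e^{-s})$.

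**Definition 1.1 (Loss and unfairness [22]).** For a classifier $h:\mathbb R^d\to(0,1)$ and a distribution $\mathbb Q$, set
$$
\begin{aligned}
L(\mathbb Q,h)&=\mathbb E_{\mathbb Q}[-Y\log h(X)-(1-Y)\log(1-h(X))],\\
U_f(\mathbb Q,h)&=\big|\mathbb E_{\mathbb Q}[f(h(X))\mid A=1,Y=1]-\mathbb E_{\mathbb Q}[f(h(X))\mid A=0,Y=1]\big|.
\end{aligned}
$$

The choice $f(z)=\mathbf 1_{\{z\ge1/2\}}$ gives the equal opportunity criterion [11]. The choices $f(z)=z$ and $f(z)=\log z$ give its probabilistic and log-probabilistic versions. Taskesen, Nguyen, Kuhn and Blanchet [22] start from the population problem
$$
\min_\beta\ L(\mathbb P,h_\beta)+\eta\,U_f(\mathbb P,h_\beta) \tag{1}
$$
and propose to solve
$$
\min_\beta\ \sup_{\mathbb Q\in\mathbb B_\rho(\hat{\mathbb P}_N)}L(\mathbb Q,h_\beta)+\eta\,U_f(\mathbb Q,h_\beta). \tag{2}
$$
Here $\mathbb B_\rho(\hat{\mathbb P}_N)$ consists of the distributions on $\mathbb R^d\times\{0,1\}^2$ that have the same $(A,Y)$-marginal as $\hat{\mathbb P}_N$ and lie within type-1 Wasserstein distance $\rho$ of it. The transportation cost is $\|x-x'\|+\kappa_{\mathcal A}|a-a'|+\kappa_{\mathcal Y}|y-y'|$, with $\kappa_{\mathcal A},\kappa_{\mathcal Y}\in(0,\infty]$.

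They prove that (2) is a tractable convex program if $f=\log$ and $\eta\le\min\{\hat p_{01},\hat p_{11}\}$. This cap on $\eta$ has a statistical price. If the smaller of the two proportions is $p$, then an unfairness of $\varepsilon$ changes the objective by at most $p\varepsilon$, while sampling noise changes it by about $N^{-1/2}$. The penalty may therefore be drowned out until $N$ is of order $1/(p\varepsilon)^2$. We ask whether any other efficient method avoids this price.

Our contributions are the following, where $B$ bounds the norm of a fair solution of (1).

1. **Out-of-sample fairness:** Model (2) attains unfairness and excess loss at most $\varepsilon$ with $O(B^2/(p^2\varepsilon^2))$ samples. Exhaustive search needs only $O(B^2/(p\varepsilon^2))$. For $f=\log$, so does an efficient learner whose classifier may read $A$.
2. **A matching computational lower bound:** Under the randomized exponential time hypothesis, a learner of logistic classifiers that saves more than a polylogarithmic factor over model (2) needs time exponential in $B^2$, up to logarithms. If $\mathsf{NP}\ne\mathsf{RP}$, no efficient learner of logistic classifiers improves the exponent of $p$.
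3. **Arbitrary classifiers:** An efficient learner that improves the exponent of $p$ with any kind of classifier of $X$ yields an efficient learner for DNF formulas and intersections of halfspaces.

Earlier work falls into three groups. The first concerns fair learning. Sample bounds of order $1/p$ are known for constrained empirical risk minimization [9, 23]. Woodworth et al. [23] also prove that learning a linear predictor with a fair sign is intractable under a random XOR assumption, however many samples are available. Khalili et al. [16] equalize group losses efficiently under a structural condition, and Hou and Zhang [13] quantify a statistical cost of not reading $A$. The second group shows that Wasserstein radii of order $N^{-1/2}$ suffice for generalization [10, 20]. Our upper bounds use the standard tools of these two groups.

The third group studies tradeoffs between samples and time. These were first proved for purpose-built classes under cryptographic assumptions [6, 21], and then for natural problems under average-case assumptions [2, 4]. A linear-versus-quadratic gap in the fraction of uncontaminated samples is known for statistical query algorithms in regression [7]. Worst-case assumptions are used for sparse regression in [24] and by Blanc, Koch, Strassle and Tan [3], who construct a concept class whose labels encode an NP witness.

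Our proof is closest to [3] and to Hazan, Koren and Levy [12]. From [3] we take the principle that a learner which sees little information about a witness can be simulated without it. From [12] we take the device of tilting a pair of misclassified outliers in the linear regime of the log-loss. To our knowledge, no separation between the efficient and unrestricted sample complexities of an efficiently solvable fairness problem was known. Ours is tight, rests on a worst-case assumption, and concerns an existing convex model.

## 2. Out-of-Sample Fairness

We study the distributions on which the convex population model succeeds.

**Definition 2.1 (Admissible distributions).** For $B\ge1$ and $p>0$, the family $\mathcal P_f(d,B,p)$ contains all $\mathbb P$ such that

- $\|X\|\le1$ almost surely and $\min\{p_{01},p_{11}\}\ge p$;
- for some weight $\eta_0\in[0,\frac12\min\{p_{01},p_{11}\}]$, problem (1) has a minimizer $\beta^\star$ with $\|\beta^\star\|\le B$ and $U_f(\mathbb P,h_{\beta^\star})=0$.

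The subfamily $\mathcal P^\circ(d,B,p)$ requires in addition that $\eta_0=0$ and that ${\beta^\star}^\top X$ be independent of $A$ given $Y=1$.

The upper limit on $\eta_0$ corresponds to the weight used in the real-data experiments of [22]. The value $L^\star=L(\mathbb P,h_{\beta^\star})$ is the least loss of any fair logistic classifier. On $\mathcal P^\circ$, a minimizer of the plain log-loss is fair for every $f$ at once.

We call $h$ an *$\varepsilon$-solution*, for $\varepsilon\in(0,1]$, if
$$
L(\mathbb P,h)\le L^\star+\varepsilon\qquad\text{and}\qquad U_f(\mathbb P,h)\le\varepsilon .
$$
A *learner* for a family receives $d,B,p,\varepsilon$ and the samples. For every member of the family, it must return an $\varepsilon$-solution with probability at least $2/3$. It is *proper* if it returns some $h_\beta$, with no restriction on $\|\beta\|$.

**Theorem 2.2 (Sample complexity of the robust model).** Let $f(z)=\log z$ or $f(z)=z$, let $\mathbb P\in\mathcal P_f(d,B,p)$, and set $\kappa=\min\{1,\kappa_{\mathcal A},\kappa_{\mathcal Y}\}$. If
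$$
\eta=\min\{\hat p_{01},\hat p_{11}\},\qquad\rho=\frac{\kappa p\varepsilon}{80B},\qquad N\ge\Big(\frac{720}{\rho}\Big)^2,
$$
then (2) is convex, and with probability at least $2/3$ each of its $\rho$-suboptimal points yields an $\varepsilon$-solution. In particular, there is a polynomial-time proper learner that uses $O(B^2/(p^2\varepsilon^2))$ samples.

The theorem includes $f(z)=z$. Although that penalty is not convex, the curvature of the log-loss dominates it in the stated range of $\eta$. Next, we record two ways to save a factor of $1/p$.

**Proposition 2.3 (Linear dependence on $1/p$).** The family $\mathcal P_f(d,B,p)$ can be learned from $N=O(B^2/(p\varepsilon^2))$ samples

1. properly, in time $N^{O(B^2/\varepsilon^2)}$ times a polynomial in the input size, if $f(z)=\log z$ or $f(z)=z$;
2. in polynomial time, if $f(z)=\log z$ and the classifier may depend on both $X$ and $A$.

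## 3. A Matching Computational Lower Bound

The randomized exponential time hypothesis (rETH) states that no bounded-error algorithm decides 3-SAT on $m$ clauses in time $2^{o(m)}$. By sparsification, counting clauses is equivalent to counting variables [14].

**Theorem 3.1 (Optimality of the robust model).** There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $f(z)$ be $\log z$, $z$ or $\mathbf 1_{\{z\ge1/2\}}$. Fix rationals $\alpha>0$ and $\alpha'\ge0$, and for integers $B\to\infty$ set
$$
d=B^2,\qquad p=1/\lceil B^{\alpha}\rceil,\qquad\varepsilon=\varepsilon_0/\lceil B^{\alpha'}\rceil .
$$

1. If rETH holds, then no proper learner for $\mathcal P^\circ(d,B,p)$ uses
$$
N\le\frac{B^2}{p^2\varepsilon^2\log^cB}\ \text{ samples}\qquad\text{and}\qquad\text{time at most }\exp\!\Big(\frac{B^2}{\log^cB}\Big).
$$
2. If $\mathsf{NP}\ne\mathsf{RP}$, then no proper learner for $\mathcal P^\circ(d,B,p)$ uses $N\le1/(p^2\varepsilon^2\log B)$ samples and time polynomial in $B$.

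Both statements remain true if the excess loss may be as large as $\varepsilon_0$.

For the probabilistic and log-probabilistic criteria, part 1 matches Theorem 2.2 up to logarithms in each of these polynomial scalings. Taking $\alpha$ large in part 2 excludes efficient proper learners with $\mathrm{poly}(d,B,1/\varepsilon)\,p^{-2+\delta}$ samples, for every $\delta>0$.

For these two criteria and $\varepsilon=\varepsilon_0$, the results also determine how running time depends on sample size. From order $B^2/p$ samples up to $B^2/(p^2\log^cB)$ samples, the best running time is $\exp(\tilde\Theta(B^2))$, which exhaustive search attains. At order $B^2/p^2$ samples it drops to a polynomial.

For $f(z)=\mathbf 1_{\{z\ge1/2\}}$ we claim only the lower bound. Its proof uses just one side of the fairness requirement: the true positive rate of the rare group must not fall more than $\varepsilon$ below that of the other group.

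The proof has two parts. First, we encode a formula in a distribution. Accuracy forces $\beta$ into a linear relaxation of the formula, and fairness forces it close to a Boolean point. Second, we make a chosen satisfying assignment the exact minimizer of the log-loss. The gradient that has to be cancelled for this purpose is only of order $p\varepsilon$, so it suffices to change the frequencies of some outliers by about that much. Each sample then carries about $p^2\varepsilon^2$ bits of information on an assignment of about $B^2$ bits. A learner that uses few samples can thus be run on the unperturbed distribution, which can be sampled without knowing the assignment.

The bound is a worst-case statement. The outliers make the logistic model misspecified, and we claim no gap for well-specified data.

## 4. Arbitrary Classifiers

A learner might try to escape Theorem 3.1 by returning a neural network or an ensemble. We now allow any Boolean circuit that computes $h(x)\in(0,1)$ as a binary fraction.

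Let $\mathcal U_n$ be the class of unions of at most $n$ sets $\{x\in\{0,1\}^n:w(x)\ge1\}$, where each $w$ is affine with integer coefficients in $[-n,n]$. This class contains all $n$-term DNF formulas. Up to complementation and padding, it also contains all intersections of polynomially many halfspaces with polynomial weights.

**Theorem 4.1 (Arbitrary classifiers).** Let $f(z)=\log z$ or $f(z)=z$, and let $\delta>0$. If $\mathcal P_f(d,B,p)$ has a learner that runs in time $\mathrm{poly}(d,B,1/p,1/\varepsilon)$ and uses $\mathrm{poly}(d,B,1/\varepsilon)\,p^{-2+\delta}$ samples, then $\mathcal U_n$ is PAC learnable in polynomial time.

This conclusion would give a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem [17]. It would also rule out local pseudorandom generators of arbitrary polynomial stretch [5]. Under either hardness assumption, the exponent $2$ attained by model (2) is optimal for all efficient classifiers of $X$. By Proposition 2.3, the extra factor $1/p$ for the log-probabilistic criterion arises only when efficiency and unawareness of $A$ are required together.

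## Appendix A. Proofs

We begin with two tools. The first underlies the upper bounds in Section A.1, and the second underlies the lower bounds in Sections A.2 and A.3.

Let $\ell(s)=\log(1+e^{-s})$, so that the log-loss of $h_\beta$ at $(x,y)$ is $\ell((2y-1)\beta^\top x)$. Set $\phi=\ell$ if $f(z)=\log z$, and $\phi=1-\sigma$ if $f(z)=z$. We have $\ell''=\sigma(1-\sigma)$ and $\sigma''=(1-2\sigma)\ell''$. Hence, in both cases,
$$
\phi\text{ is decreasing and 1-Lipschitz},\qquad0\le\phi\le\ell,\qquad|\phi''|\le\ell''. \tag{A.1}
$$
We abbreviate $L(\beta)=L(\mathbb P,h_\beta)$ and $G_a(\beta)=\mathbb E_{\mathbb P}[\phi(\beta^\top X)\mid A=a,Y=1]$. The unfairness of $h_\beta$ is then $U(\beta)=|G_1(\beta)-G_0(\beta)|$. Hats denote the empirical versions.

**Lemma A.1 (Uniform deviations).** If $\|X\|\le1$, $N\min\{p_{01},p_{11}\}\ge256$ and $R>0$, then with probability at least $2/3$, for both $a$ and all $\|\beta\|\le R$,
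$$
|\hat p_{a1}-p_{a1}|\le4\sqrt{\frac{p_{a1}}N}\le\frac{p_{a1}}4,\qquad|\hat L(\beta)-L(\beta)|\le\frac{60R}{\sqrt N},\qquad|\hat G_a(\beta)-G_a(\beta)|\le\frac{60R}{\sqrt{N\hat p_{a1}}}.
$$

*Proof.* For a 1-Lipschitz function $g$ and i.i.d. vectors $Z_1,\dots,Z_m$ in the unit ball, symmetrization and contraction [18] give
$$
\mathbb E\sup_{\|\beta\|\le R}\Big|\frac1m\sum_ig(\beta^\top Z_i)-\mathbb Eg(\beta^\top Z_1)\Big|\le\frac{4R}{\sqrt m}.
$$
Apply this to $(2Y-1)X$ and, conditionally on all labels and attributes, to the features of each group of positives. By Markov's inequality, each of the three uniform bounds fails with probability at most $1/15$. By Chebyshev's inequality, each bound on $\hat p_{a1}$ fails with probability at most $1/16$. The total is below $1/3$. ∎

For a finitely supported measure $M$ on $\mathbb R^{k+1}\times\{0,1\}^2$, let $|M|$ be its mass and $\Lambda(M,h)$ the integral of the log-loss of $h$. We index the unit vectors as $e_0,\dots,e_k$. The attribute of a negative point ($Y=0$) plays no role and is always drawn by a fair coin.

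Given $T\ge2$ and a probability vector $(\omega_0,\dots,\omega_k)$ with positive entries, define a measure on negative points by
$$
O=\frac3T\,\delta_{-e_0}+\sum_{j=0}^k\sum_{s=\pm1}\frac{\omega_j}{2T^2}\,\delta_{x_{js}},\qquad x_{js}=Te_0+se_j .
$$
We call the points $x_{js}$ outliers. This is a multidimensional version of the three-point distribution in [12].

**Lemma A.2 (Planting a minimizer).** Let $|M|\ge1$, and let $\beta^\star$ satisfy $\beta_0^\star=\log2$ and $\|\beta^\star\|_\infty\le\frac T2\log2$. Suppose that the gradient $g$ of $\beta\mapsto\Lambda(M,h_\beta)$ at $\beta^\star$ satisfies $|g_j|\le\zeta\omega_j$ for all $j$, where $2^{-T/2}\le\zeta\le T^{-2}$. Then the outliers can be reweighted to give a measure $O^\star$ such that:

1. $\beta^\star$ minimizes $\Lambda(M+O^\star,h_\beta)$ over $\mathbb R^{k+1}$.
2. $|O^\star|\le4/T$ and $\Lambda(O^\star,h_{\beta^\star})\le6/T$.
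3. Let $\mathbb P^\star$ and $\mathbb P^0$ be the normalizations of $M+O^\star$ and $M+O$. If the output of an algorithm has some property with probability at least $2/3$ on $N$ samples from $\mathbb P^\star$, then it has that property with probability at least $\frac49\exp(-4NT^2\zeta^2)$ on $N$ samples from $\mathbb P^0$.

*Proof.* The scores $t_{js}={\beta^\star}^\top x_{js}$ lie in $[\frac T2\log2,\frac{3T}2\log2]$. Set $\tau_j=-T^2g_j/\omega_j$, so that $|\tau_j|\le T^2\zeta\le1$. Multiply the mass of $x_{js}$ by
$$
1+\Delta_{js}=\frac{1+s\tau_j}{\sigma(t_{js})}\ge0 .
$$
The loss of a negative point $x$ has gradient $\sigma(\beta^\top x)x$, and $\sigma(-\log2)=1/3$. The gradient of $\Lambda(O^\star,h_\beta)$ at $\beta^\star$ is therefore
$$
-\frac{e_0}T+\sum_{j,s}\frac{\omega_j}{2T^2}(1+s\tau_j)(Te_0+se_j)=\sum_j\frac{\omega_j\tau_j}{T^2}e_j=-g .
$$
Part 1 follows by convexity.

As $\sigma(t_{js})\ge1/2$, the reweighted outliers have mass at most $2/T^2$. Each has loss at most $\log2+t_{js}\le2T$, and the point $-e_0$ has loss $\log(3/2)$. This gives part 2.

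For part 3, note that $|\Delta_{js}|\le|\tau_j|+2e^{-t_{js}}\le2T^2\zeta$. Let $1+D$ be the density of $M+O^\star$ with respect to $M+O$. The outliers have $O$-mass $T^{-2}$ and $|M|\ge1$, so $\mathbb E_{\mathbb P^0}[D^2]\le4T^2\zeta^2$. Also $\mathbb E_{\mathbb P^0}[D]\ge0$, because $\Delta_{j,1}+\Delta_{j,-1}\ge0$. Thus
$$
\mathbb E_{\mathbb P^0}\Big[\Big(\frac{d\mathbb P^\star}{d\mathbb P^0}\Big)^2\Big]=1+\frac{\operatorname{Var}_{\mathbb P^0}(D)}{(1+\mathbb E_{\mathbb P^0}[D])^2}\le1+4T^2\zeta^2 .
$$
Let $q^\star$ and $q^0$ be the two probabilities in the statement. The Cauchy–Schwarz inequality, applied jointly to the $N$ samples and the algorithm's random bits, gives $(q^\star)^2\le q^0(1+4T^2\zeta^2)^N$. ∎

### A.1. Proofs of Section 2

*Proof of Theorem 2.2.* Let $\hat F_\rho$ be the objective of (2), so that $\hat F_0=\hat L+\eta\hat U$, and let $F=L+\eta U$. Since the marginal of $(A,Y)$ is fixed,
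$$
\hat F_\rho(\beta)=\max_{a\in\{0,1\}}\ \sup_{\mathbb Q\in\mathbb B_\rho(\hat{\mathbb P}_N)}\mathbb E_{\mathbb Q}[\Psi^a_\beta],\qquad\Psi_\beta^a(x,a',y)=\ell((2y-1)\beta^\top x)+w^a_{a'y}\,\phi(\beta^\top x),
$$
where $w^a_{a1}=\eta/\hat p_{a1}$, $w^a_{1-a,1}=-\eta/\hat p_{1-a,1}$ and $w^a_{a'0}=0$. All these weights lie in $[-1,1]$. By (A.1), $\Psi_\beta^a$ is convex in $\beta$, and hence so is $\hat F_\rho$.

We claim that
$$
\hat F_0(\beta)+\rho\|\beta\|\ \le\ \hat F_\rho(\beta)\ \le\ \hat F_0(\beta)+2\rho(1+\|\beta\|)/\kappa . \tag{A.2}
$$
The function $\Psi^a_\beta$ is $2\|\beta\|$-Lipschitz in $x$, and it takes values in $[0,2(1+\|\beta\|)]$ when $\|x\|\le1$. Transporting a sample therefore raises it by at most $2(1+\|\beta\|)/\kappa$ per unit of cost. This is the upper bound.

For the lower bound, take $a$ attaining the maximum at $\rho=0$ and a positive sample from group $a$. Move mass $t$ from this sample by a distance $\rho/t$ in the direction of $-\beta$. The $\phi$-term does not decrease, and the gain in the $\ell$-term tends to $\rho\|\beta\|$ as $t\downarrow0$.

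Now set $R=20B/\kappa$, so that $\rho R=p\varepsilon/4$, and assume the event of Lemma A.1. Since $\eta\le\sqrt{\hat p_{a1}}$,
$$
|\hat F_0(\beta)-F(\beta)|\le180R/\sqrt N\le\rho R/4\qquad\text{for }\|\beta\|\le R. \tag{A.3}
$$
Moreover $\eta-\eta_0\ge p/4$, so the optimality of $\beta^\star$ at weight $\eta_0$ gives
$$
F(\beta)\ge L^\star+\tfrac p4U(\beta)\qquad\text{for all }\beta. \tag{A.4}
$$
By (A.2) and (A.3), a $\rho$-suboptimal point $\hat\beta$ satisfies
$$
\hat F_\rho(\hat\beta)\le\hat F_\rho(\beta^\star)+\rho\le L^\star+\rho R/4+5\rho B/\kappa=L^\star+\rho R/2 .
$$
On the sphere $\|\beta\|=R$, inequalities (A.2)–(A.4) give $\hat F_\rho\ge L^\star+3\rho R/4$. The convex set $\{\hat F_\rho\le L^\star+\rho R/2\}$ thus contains $\beta^\star$ and $\hat\beta$ and avoids this sphere, so $\|\hat\beta\|<R$. Then (A.3) yields $F(\hat\beta)\le L^\star+\rho R=L^\star+p\varepsilon/4$. This bounds the loss, and (A.4) gives $U(\hat\beta)\le\varepsilon$.

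For the running time, take $\kappa_{\mathcal A}=\kappa_{\mathcal Y}=\infty$. As a function of the score, $\Psi^a_\beta$ has absolute slope at most $\lambda_a$. Here $\lambda_a=1+\eta/\hat p_{a1}$ if $f=\log$. If $f(z)=z$, then $\lambda_a=1$, because $0\le(1-\sigma)(1+w\sigma)\le1$ for $|w|\le1$. In both cases this slope is approached on the positives of group $a$ as the score tends to $-\infty$. The two arguments for (A.2) now give
$$
\hat F_\rho(\beta)=\max_a\big\{\mathbb E_{\hat{\mathbb P}_N}[\Psi_\beta^a]+\rho\lambda_a\|\beta\|\big\}.
$$
The projected subgradient method minimizes this function over $\|\beta\|\le R$ to accuracy $\rho$ in polynomial time. This suffices, since we only used $\hat F_\rho(\hat\beta)\le\hat F_\rho(\beta^\star)+\rho$. ∎

*Proof of Proposition 2.3.* Set $\xi=\varepsilon/8$, and apply Lemma A.1 with $R=2B$ and $N$ a large constant multiple of $B^2/(p\varepsilon^2)$. We may assume that $\hat L,\hat G_0,\hat G_1$ are within $\xi$ of $L,G_0,G_1$ on $\|\beta\|\le2B$, and that $B\sum_a|\hat p_{a1}-p_{a1}|\le\xi$.

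For part 1, we enumerate short combinations of samples, as in [1]. A candidate is a vector of norm at most $2B$ that is a sum of at most $B^2/\xi^2$ terms $\pm\xi\hat x_i$. Some candidate $\beta'$ satisfies $|(\beta^\star-\beta')^\top\hat x_i|\le\xi$ for all $i$. To see this, start from $\beta'=0$, and whenever the inequality fails for some $i$, add $\xi\hat x_i$ with the sign of $(\beta^\star-\beta')^\top\hat x_i$. Each step lowers $\|\beta^\star-\beta'\|^2$ by more than $\xi^2$, so the process ends at a candidate.

This candidate has $\hat L(\beta')\le L^\star+2\xi$ and $\hat U(\beta')\le4\xi$. Return the candidate with least $\hat L$ among those with $\hat U\le5\xi$. It has $L\le L^\star+3\xi$ and $U\le7\xi$, which leaves room for rounding errors.

For part 2, we use a group-dependent correction in the spirit of [11]. Set $t_a=\max\{\hat G_0,\hat G_1\}-\hat G_a$ and $\hat W=\hat L+\sum_a\hat p_{a1}t_a$. The function $\hat W$ is convex, because it equals the contribution of the negatives to $\hat L$ plus $(\hat p_{01}+\hat p_{11})\max\{\hat G_0,\hat G_1\}$. Compute a $\xi$-minimizer $\hat\beta$ over $\|\beta\|\le B$, and return
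$$
h(x,a)=e^{-t_a(\hat\beta)}h_{\hat\beta}(x).
$$
The correction adds $t_a(\hat\beta)$ to the loss of each positive in group $a$ and does not raise the loss of any negative. The unfairness is thus at most $2\xi$. Since $t_a(\hat\beta)\le\ell(-B)-\ell(B)=B$, the loss is at most
$$
L(\hat\beta)+\sum_ap_{a1}t_a(\hat\beta)\le\hat W(\hat\beta)+2\xi\le\hat L(\beta^\star)+\hat U(\beta^\star)+3\xi\le L^\star+6\xi .\qquad∎
$$

### A.2. Proofs of Section 3

We use the PCP theorem with quasilinear size [8], in the following form. There are constants $\gamma,c_0>0$ and a polynomial-time map that turns a 3-CNF formula with $m$ clauses into one with $O(m\log^{c_0}m)$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, then every assignment falsifies at least a fraction $\gamma$ of the new clauses.

*Proof of Theorem 3.1.* Apply this map to a formula with $m$ clauses. Let the new formula have $n$ variables, each of which occurs, and three literals per clause, with repetitions allowed.

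Choose an integer $B=\Theta(\sqrt m\log^{c_0/2+3}m)$, which determines $d,p,\varepsilon$, and set
$$
r=70p,\qquad\theta=\varepsilon/\varepsilon_0,\qquad q=r\theta .
$$
Choose an integer $T=\Theta(\log B)$ with $2^{-T/2}\le q$. Throughout, $m$ is sufficiently large in terms of $\alpha$ and $\alpha'$. In particular, $r\le1/2$, $T^22^{-T}\le q$ and $10q\le T^{-2}$.

**Step 1: Encoding the formula.** Draw a uniformly random clause. Let $V$ be the sum over its three literals of $e_j$ for a positive literal of variable $j$, and of $-e_j$ for a negative one. An assignment $z\in\{\pm1\}^n$ satisfies the clause exactly when $\sum_jV_jz_j\ge-1$. Let $J$ be the variable of a uniformly random literal of the clause, and let $\pi_j=\Pr(J=j)$. Then $\mathbb E|V_j|\le3\pi_j$. Let $S$ be an independent uniform sign.

Define $M$ on $\mathbb R^{n+1}\times\{0,1\}^2$ as the sum of the following components.

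| Component | $X$ | $Y$ | $A$ | Mass |
|---|---|---|---|---|
| core | $(4S-3)e_0$ | 1 | 1 | $1-r+q$ |
| core | $(4S-3)e_0$ | 1 | 0 | $r-q$ |
| core | $e_0$ | 0 | | $1/4$ |
| core | $-7e_0$ | 0 | | $64$ |
| variables | $4Se_J-3e_0$ | 1 | 0 | $q$ |
| box | $T^2(Se_J-e_0)-Te_0$ | 0 | | $1/2$ |
| clauses | $-T(2e_0+V)$ | 0 | | $1/2$ |

Write $\beta=(b,u)\in\mathbb R\times\mathbb R^n$. The core contributes to $\Lambda(M,h_\beta)$ a fixed strictly convex function $\Gamma(b)$. Its odds of a positive label are $2$ at $e_0$ and $2^{-7}$ at $-7e_0$, so $\Gamma$ is minimized at $b=\log2$.

Define $O$ using $\omega_0=1/2$ and $\omega_j=\pi_j/2$. The normalization $\mathbb P^0$ of $M+O$ can be sampled efficiently from the formula alone.

**Step 2: Planting a satisfying assignment.** Suppose that $z$ satisfies the formula, and set $\beta^\star=(\log2)(1,z)$. All box and clause points then have score at most $-T\log2$.

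We bound the gradient $g$ in Lemma A.2. The core contributes zero. The variable points contribute at most $3q$ to $|g_0|$ and at most $4q\pi_j$ to $|g_j|$. The box and clause points together contribute at most $\frac12(T^2+3T)2^{-T}\le q$ to $|g_0|$, and at most $\pi_j$ times this amount to $|g_j|$. Hence the lemma applies with $\zeta=10q$ and yields a distribution $\mathbb P^\star$ whose log-loss is minimized at $\beta^\star$.

The total mass satisfies $|M+O^\star|\le70$, so $p_{01},p_{11}\ge p$ under $\mathbb P^\star$. Since $Sz_J$ is a uniform sign, the positives of both groups have scores uniformly distributed on $\{\log2,-7\log2\}$.

All features have norm at most $3T^2$, and $3T^2\|\beta^\star\|\le3T^2\sqrt{n+1}\le B$. After dividing the features by $3T^2$ and padding them with zeros, we therefore have $\mathbb P^\star\in\mathcal P^\circ(d,B,p)$. We give the learner these rescaled features and convert its output back to the original coordinates.

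**Step 3: Consequences of accuracy.** Suppose that $\beta=(b,u)$ has excess loss at most $\varepsilon_0$ and unfairness at most $\varepsilon$ under $\mathbb P^\star$. By Lemma A.2,
$$
\Lambda(M+O^\star,h_{\beta^\star})\le\Gamma(\log2)+q\,\ell(-7\log2)+2^{-T}+6/T=\Gamma(\log2)+o(1).
$$
Consequently $\Lambda(M+O^\star,h_\beta)\le\Gamma(\log2)+71\varepsilon_0$. We require the rational constant $\varepsilon_0$ to satisfy
$$
71\varepsilon_0<\min\{1,\ \Gamma(1/2)-\Gamma(\log2),\ \Gamma(1)-\Gamma(\log2)\}.
$$
All losses are nonnegative, so $b\in[1/2,1]$, and the box and clause components each contribute at most $1$.

The loss of a negative point is at least the positive part of its score. Considering only the sign $S$ that agrees with $u_J$, the box component gives $1\ge\frac14\mathbb E[(T^2(|u_J|-b)-T)_+]$. Thus
$$
\mathbb E[(|u_J|-b)_+]\le(T+4)/T^2\le2/T . \tag{A.5}
$$

Call variable $j$ *undecided* if $|u_j|<3b/4$, and let $\hat z=\operatorname{sign}(u)$, breaking ties arbitrarily. Suppose that $\hat z$ falsifies a clause with no undecided variable. Then $\sum_jV_ju_j\le-9b/4$, and the clause point has score at least $Tb/4\ge T/8$. Such clauses therefore form a fraction at most $16/T$ of all clauses.

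**Step 4: Consequences of fairness.** Let $v(s)$ be $\ell(s)$, $\sigma(s)$ or $\mathbf 1_{\{s\ge0\}}$ for the three respective choices of $f$. Define the even function
$$
\psi(t)=\tfrac12v(4t-3b)+\tfrac12v(-4t-3b).
$$
The mean of $v(\beta^\top X)$ is $\psi(b)$ on the positives of group 1. On those of group 0 it is $(1-\theta)\psi(b)+\theta\,\mathbb E[\psi(|u_J|)]$. Since $\varepsilon=\theta\varepsilon_0$, fairness implies
$$
\psi(b)-\mathbb E[\psi(|u_J|)]\le\varepsilon_0 . \tag{A.6}
$$

In the first two cases, $\psi'(t)=2(v'(4t-3b)-v'(-4t-3b))$ lies in $(0,2)$ for $t>0$. For $v=\ell$, this holds because $\ell'$ is increasing with values in $(-1,0)$. For $v=\sigma$, it holds because $\sigma'\le1/4$ is even and strictly decreasing in $|s|$. In the third case, $\psi(t)=\frac12\mathbf 1_{\{t\ge3b/4\}}$ for $t\ge0$.

As $b$ ranges over the compact interval $[1/2,1]$, there is thus an absolute constant $c_1>0$ such that, in all three cases,
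$$
\psi(t)\le\psi(b)-c_1\mathbf 1_{\{t<3b/4\}}+2(t-b)_+\qquad\text{for all }t\ge0 .
$$
With (A.5) and (A.6), this gives $\Pr(J\text{ is undecided})\le(\varepsilon_0+4/T)/c_1$. The fraction of clauses that contain an undecided variable is at most three times this probability. We also require $\varepsilon_0\le c_1\gamma/6$. The fraction of clauses falsified by $\hat z$ is then at most
$$
\frac{3(\varepsilon_0+4/T)}{c_1}+\frac{16}T<\gamma .
$$

**Step 5: Deciding satisfiability.** Run the learner, within its time limit, on $N$ samples from $\mathbb P^0$. Accept if it returns a vector whose assignment $\hat z$ falsifies less than a fraction $\gamma$ of the clauses.

An unsatisfiable formula is never accepted. For a satisfiable formula, Steps 2–4 show that this test would accept with probability at least $2/3$ on samples from $\mathbb P^\star$. By Lemma A.2, it accepts on samples from $\mathbb P^0$ with probability at least
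$$
\tfrac49\exp(-400NT^2q^2)=\exp\big(-O(1+Np^2\varepsilon^2\log^2B)\big).
$$

For part 1, take $c=c_0+9$. The acceptance probability is at least $\exp(-O(m/\log m))$, and each run takes time $2^{o(m)}$. Independent repetition decides 3-SAT in time $2^{o(m)}$, contrary to rETH.

For part 2, the acceptance probability is at least $B^{-O(1)}$, and each run takes polynomial time. Repetition places 3-SAT in $\mathsf{RP}$. ∎

### A.3. Proofs of Section 4

*Proof of Theorem 4.1.* We construct a weak learner for $\mathcal U_n$. As in reductions from DNF learning to one-sided learning [15], we use the fact that one halfspace of the union covers a noticeable share of the points inside and none outside.

Fix a union in $\mathcal U_n$ and a distribution on $\{0,1\}^n$. Suppose for now that the union has probability in $[1/3,2/3]$. Let $\mu$ and $\nu$ be the conditional distributions inside and outside the union. Both can be sampled by rejection from labeled examples. For a constant integer $k\ge8$ chosen below and large $n$, set
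$$
\theta=\frac1{2n},\qquad\varepsilon=\frac\theta{100},\qquad p=n^{-k},\qquad T=n^3,\qquad B=n^6,\qquad d=n+2 .
$$
Write $\tilde x=(0,1,x)\in\mathbb R^{n+2}$, and define $M$ as follows.

| $X$ | $Y$ | $A$ | Mass |
|---|---|---|---|
| $\tilde x$ with $x\sim\nu$ | 1 | 1 | $1-\theta$ |
| $-e_0$ | 1 | 1 | $\theta$ |
| $-e_0$ | 0 | | $2\theta$ |
| $\tilde x$ with $x\sim\mu$ | 1 | 0 | $3p$ |

Define $O$ with $\omega$ uniform. Then $\mathbb P^0$ can be sampled efficiently.

**Step 1: Planting a fair minimizer.** One of the affine functions $w$ defining the union satisfies $\mu(w\ge1)\ge1/n$, and $w\le0$ holds $\nu$-almost surely. For $\lambda\in[0,n+1]$, let $\beta_\lambda$ have zeroth coordinate $\log2$ and satisfy $\beta_\lambda^\top\tilde x=n-\lambda w(x)$.

At $\lambda=0$ we have $G_0=\phi(n)<G_1$. At $\lambda=n+1$,
$$
G_0\ge\frac{\phi(-1)}n\ge2\theta\phi(-\log2)>\theta\phi(-\log2)+e^{-n}\ge G_1 .
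$$
By continuity, some $\beta^\star=\beta_\lambda$ is exactly fair. It satisfies $\|\beta^\star\|_\infty\le2n^2$.

At $\beta^\star$, the gradients of the two components at $-e_0$ cancel, so $|g_j|\le e^{-n}+3p\le4p$. Lemma A.2 applies with $\zeta=4p(n+2)$. It changes only negative points, so $\beta^\star$ is a fair minimizer of the log-loss under $\mathbb P^\star$.

The total mass is at most $3$, all features have norm at most $T+1$, and $(T+1)\|\beta^\star\|\le B$. After rescaling, $\mathbb P^\star\in\mathcal P_f(d,B,p)$.

The assumed sample bound gives $4NT^2\zeta^2\le n^{C}p^\delta$, with $C$ independent of $k$. Choose $k$ so that this is at most $1$. When run on $\mathbb P^0$, the learner then returns an $\varepsilon$-solution $h$ for $\mathbb P^\star$ with probability at least $4/(9e)$.

**Step 2: Such a classifier distinguishes $\mu$ from $\nu$.** Let $H(t)=-\log t-2\log(1-t)$, which is convex and minimized at $1/3$. The two components of $M$ at $-e_0$ contribute $\theta H(h(-e_0))$ to the loss. Moreover,
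$$
\Lambda(M+O^\star,h_{\beta^\star})\le\theta H(1/3)+e^{-n}+O(pn^3)+6/T=\theta H(1/3)+o(\theta).
$$
Hence $\Lambda(M+O^\star,h)\le\theta(H(1/3)+1/25)$. Since $H(1/2)-H(1/3)=\log(32/27)>1/25$, we obtain
$$
h(-e_0)<1/2\qquad\text{and}\qquad\mathbb E_\nu[-\log h(\tilde x)]\le\theta/20 .
$$

Set $\Phi=f(1)-f(h)$, so that $0\le\Phi\le-\log h$ and $\Phi(-e_0)\ge1/2$. The mean of $\Phi$ on the positives of group 1 is at least $\theta/2$. Fairness gives $\mathbb E_\mu[\Phi(\tilde x)]\ge\theta/2-\varepsilon$, and therefore
$$
\mathbb E_\mu[\Phi(\tilde x)]-\mathbb E_\nu[\Phi(\tilde x)]\ge\theta/4 .
$$
Let $K=\mathrm{poly}(n)$ bound the learner's running time. The circuit has at most $K$ output bits, so $\Phi\le K$. Integrating over thresholds in $[0,K]$ shows that some $t$ satisfies
$$
\mu(\Phi>t)-\nu(\Phi>t)\ge4\xi,\qquad\text{where }\xi=\frac{\theta}{16K}.
$$

**Step 3: Weak learning.** Suppose that the probability of the union is within $\xi$ of $1/2$. Then the construction above applies, and predicting membership when $\Phi>t$ has accuracy at least $1/2+2\xi-\xi$. Otherwise, a constant prediction has accuracy at least $1/2+\xi$.

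The weak learner attempts the construction and abandons it if rejection sampling exceeds a polynomial time limit. On a fresh sample of polynomial size, it then selects the best rule among the constants and the threshold rules for $h$. These rules form a class of constant VC dimension, so with constant probability the selected rule has accuracy at least $1/2+\xi/2$. Repetition with validation raises the confidence.

This works for every input distribution, and $1/\xi$ is polynomial in $n$. Polynomial-time weak learnability implies polynomial-time PAC learnability [19], which completes the proof. ∎
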